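# EXACT RISK AND OPTIMAL SHRINKAGE IN HIGH-DIMENSIONAL NONPARAMETRIC SPIKED COVARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

A covariate-dependent covariance matrix is usually estimated by kernel smoothing followed by thresholding or shrinkage. We determine how well any method can do in the spiked model $\Sigma(u)=I_p+B(u)$. The observations are centred, Gaussian and independent given the covariates, the design fills the covariate space, and $n$ is proportional to $p$. The matrices $B(u)$ are non-negative definite, bounded and equicontinuous in spectral norm, and of rank at most $r=o(p)$. Their eigenvectors may move with $u$. We find, up to $o(r)$, the minimax squared Frobenius risk of an oracle that knows the function $B$ up to a single rotation. It is determined by the largest solution of one matrix equation. We construct an estimator that attains this risk for every $B$ without knowing it, in polynomial time when $r$ is bounded. We also show that all estimators based on one kernel covariance matrix with nonrandom non-negative weights can be worse by an arbitrarily large factor.

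*Keywords and phrases:* Nonparametric covariance model, spiked covariance, nonlinear shrinkage, exact minimax risk, phase transition.

## 1. Introduction

In finance and neuroimaging, a few factors often drive many variables, and their loadings change with a covariate such as time or the market return. The standard estimator of the conditional covariance matrix $\Sigma(u)$ is the kernel estimator of Yin et al. [22]. For large $p$, Chen and Leng [6] thresholded its entries. Zhang and Li [23] estimated variances and correlations separately and then applied optimal linear shrinkage. These theories give consistency under sparsity, but they do not identify the smallest possible risk.

For a constant spiked matrix with $n$ proportional to $p$, Donoho, Gavish and Johnstone [10] found the optimal nonlinear shrinkage of eigenvalues and its exact loss. Zhang and Li [23, Section 5] left open the nonparametric analogue of that theory, as well as the case of several covariates. The difficulty is that the matrices $\Sigma(u)$ do not commute. No basis decouples the problem, and it is not clear that the eigenvectors of a kernel estimator should be kept.

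In this paper, we solve this problem under the Frobenius loss, for centred Gaussian data that are independent given a covariate of any fixed dimension. Let $\Sigma(u)=I+B(u)$, where $B(u)\succeq0$ is bounded, equicontinuous and of rank at most $r=o(p)$. Put $B_i=B(u_i)$, and let $M$ be the largest solution with $0\preceq M\prec I$ of

$$
(I-M)^{-1}+\frac1p\sum_{i=1}^n B_i(I+MB_i)^{-1}=I+\frac1p\sum_{i=1}^nB_i. \tag{1.1}
$$

For $n\asymp p$ and a design that fills the covariate space, we show that the optimal risk at $u$ is, up to $o(r)$,

$$
R(B,u)=\|B(u)\|_F^2-\|M^{1/2}B(u)M^{1/2}\|_F^2. \tag{1.2}
$$

No rotation-equivariant estimator does better, even one designed for the particular function $B$, and a single estimator attains (1.2) for all $B$. In contrast, there are smooth rank-one models in which (1.2) is a tiny fraction of $\|B(u)\|_F^2$, while no function of one kernel covariance matrix with nonrandom non-negative weights improves on the guess $I$.

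The closest earlier work concerns a known model with a signal subspace of fixed dimension. Variational formulas for Bayes-optimal inference are available for multi-index models [2] and multi-view spiked models [5], and (1.1) is the counterpart of their state evolution equations. For multi-index models, Troiani et al. [19] identified the threshold that we write as $\rho=1$. Defilippis et al. [8] introduced the operator on which our (2.2) is modelled; see also [14]. Kovačević et al. [13] found the threshold that we write as $\theta=1$, for leading eigenvectors of weighted covariance matrices. Sharp spectral thresholds for multi-view models are obtained in [11, 21]. Growing rank is treated for a single signal matrix in [4, 18], and subspaces shared by several matrices are studied in [1, 12].

Here the model is unknown, the rank may grow at any rate $o(p)$, and the eigenvectors may sweep out all of $\mathbb R^p$. To our knowledge, the exact risk was not known in this setting.

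Three ideas in the proofs are borrowed. Certifying a procedure by integrating its error and comparing the result with a mutual information follows Deshpande and Montanari [9]. Completing a square on Fock space follows Lehner [16]. Calibrating shrinkage on held-out data is in the spirit of Lam [15]. The step that joins them is the following. We use the true parameter to build an optimal "estimator", and show that it lies near a linear space of dimension $o(pr)$ determined by the data. It can then be found with few extra observations, which gives the upper bound. It can also be revealed at negligible cost in information, which gives the lower bound.

Section 2 describes the estimator and Section 3 states the theory. Section 4 works out two examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\langle X,X'\rangle=\mathrm{tr}(X^TX')$. Unlike in [23], none of these is divided by $p$. The symbol $\preceq$ denotes the non-negative definite order. For symmetric $F$, the matrix $[F]_\kappa$ is obtained by clipping its eigenvalues to $[0,\kappa]$. The constants $c,C>0$ do not depend on $p$.

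## 2. Methodology

Let $u_1,\dots,u_n$ lie in a fixed compact subset $\mathcal U$ of a Euclidean space. We condition on them, so they may be serially dependent or nonrandom. We observe

$$
\mathbf y_i=\Sigma(u_i)^{1/2}\varepsilon_i,\qquad \Sigma(u)=I_p+B(u), \tag{2.1}
$$

where the $\varepsilon_i$ are independent $N(0,I_p)$, $0\preceq B(u)\preceq\kappa I$ and $\mathrm{rank}\,B(u)\le r$. The estimator uses $\kappa$, $r$ and three small tuning constants $\epsilon,\zeta,\delta$.

Fix $u$. Hold out the $n_0=\lceil\epsilon n\rceil$ observations whose covariates are nearest to $u$, and let $S_u$ be the average of $\mathbf y_i\mathbf y_i^T$ over them. Let $\mathcal I$ index the remaining observations.

*Global screening.* Partition $\mathcal U$ into $m$ cells of diameter at most $\delta$, and put $d=mr$. Consider the $d\times d$ matrix functions $A(\cdot)$ that are constant on cells, with $0\preceq A\preceq\kappa I$ and rank at most $r$. Let $\mathcal A$ be a $\delta$-net of these functions in the norm $\sup_v\|A(v)\|$, of size at most $(1+2\kappa/\delta)^{md^2}$. For $A\in\mathcal A$, define a self-adjoint operator on $p\times d$ matrices by

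$$
\mathcal L_A(Z)=Z+\frac1p\sum_{i\in\mathcal I}\Big\{ZA(u_i)-\mathbf y_i\mathbf y_i^TZA(u_i)(I+A(u_i))^{-1}\Big\}. \tag{2.2}
$$

When $B=VAV^T$ with $V^TV=I$, the last term comes from the log-likelihood of $V$, and the others act as a Lagrange multiplier. Let $\mathcal N_A$ be the span of the $q=\lceil\zeta pr\rceil$ eigenvectors of $\mathcal L_A$ with the smallest eigenvalues. Put

$$
\mathcal X_A=\{ZA(u)^{1/2}:Z\in\mathcal N_A\}.
$$

*Local shrinkage.* Define

$$
\mathcal C=\bigcup_{A\in\mathcal A}\big\{[XX^T]_\kappa:\ X\in\mathcal X_A,\ \|X\|_F^2\le4\kappa r\big\},\qquad
\hat\Sigma(u)=I+\mathop{\rm argmin}_{F\in\mathcal C}\|S_u-I-F\|_F. \tag{2.3}
$$

The eigenvalues of $\hat\Sigma(u)$ lie in $[1,1+\kappa]$, so it is always well conditioned.

*A fast version.* Let $\mathcal S_A\subset\mathbb R^p$ be the span of the columns of all matrices in $\mathcal X_A$. Its dimension is at most $qr$. Define $\hat\Sigma^{(f)}(u)$ by (2.3), with $\mathcal X_A$ replaced by the space of all $p\times r$ matrices with columns in $\mathcal S_A$. This enlarges $\mathcal C$. For each $A$, the minimizer is found by compressing $S_u-I$ to $\mathcal S_A$, keeping its $r$ largest eigenvalues and clipping them to $[0,\kappa]$.

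## 3. Theory

Let $p\to\infty$. Fix $\kappa,\tau\ge1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$. We use the following conditions.

**(C1)** $\tau^{-1}\le n/p\le\tau$ and $1\le r=o(p)$.

**(C2)** For all $u,v\in\mathcal U$, we have $0\preceq B(u)\preceq\kappa I$, $\mathrm{rank}\,B(u)\le r$ and $\|B(u)-B(v)\|\le\omega(\|u-v\|)$.

**(C3)** For every $h>0$, $\liminf_p\inf_{u\in\mathcal U}n^{-1}\#\{i:\|u_i-u\|\le h\}>0$.

Condition (C3) holds almost surely for stationary ergodic covariates with support $\mathcal U$. Below, "uniformly" means uniformly over $u\in\mathcal U$ and all $B$ satisfying (C2). Define

$$
\rho=\max_{X=X^T,\ \|X\|_F=1}\frac1p\sum_{i=1}^n\mathrm{tr}(B_iXB_iX),\qquad
\theta=\max_{\|e\|=1}\frac1p\sum_{i=1}^n(e^TB_ie)^2 .
$$

Taking $X=ee^T$ shows that $\theta\le\rho$.

**PROPOSITION 3.1.** *Under (C1) and (C2), equation (1.1) has a largest solution with $0\preceq M\prec I$. It is zero if and only if $\rho\le1$. If $\rho>1$, then*

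$$
n^{-1}\sum_{i=1}^n\|M^{1/2}B_iM^{1/2}\|_F^2\ge c(\rho-1)^2,
$$

*where $c$ depends only on $\kappa$ and $\tau$.*

For an orthogonal matrix $O$, write $B^O(u)=OB(u)O^T$, and let $dO$ be the Haar probability measure. Our first theorem is the lower bound.

**THEOREM 3.1.** *Under (C1) and (C2), uniformly,*

$$
\inf_{\tilde\Sigma}\int E_{B^O}\|\tilde\Sigma-I-B^O(u)\|_F^2\,dO\ \ge\ R(B,u)-o(r).
$$

*The infimum is over all estimators. They may depend on $B$ and $u$, but not on $O$.*

A rotation-equivariant estimator has the same risk at every $B^O$, so the theorem bounds its risk at $B$ itself. The next theorem shows that the bound is attained.

**THEOREM 3.2.** *Under (C1)–(C3), there are tuning sequences $\epsilon,\zeta,\delta$, not depending on $B$ or $u$, such that uniformly*

$$
E_B\|\hat\Sigma(u)-\Sigma(u)\|_F^2\le R(B,u)+o(r).
$$

*If $r$ is bounded, the same holds for $\hat\Sigma^{(f)}(u)$, with tuning sequences for which it is computable in polynomial time. Consequently, for every $r=o(p)$, uniformly,*

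$$
\inf_{\tilde\Sigma}\sup_O E_{B^O}\|\tilde\Sigma-I-B^O(u)\|_F^2=R(B,u)+o(r).
$$

For bounded $r$, these results place the phase transition at $\rho=1$. Below it, the guess $I$ is asymptotically optimal. At any fixed distance above it, the risk averaged over the design is smaller by a fixed amount.

The variance–correlation factorization of [23] can be added without increasing the risk.

**COROLLARY 3.1.** *Assume (C1)–(C3), but let $\Sigma(u)=Q(u)^{1/2}(I+B(u))Q(u)^{1/2}$. Here $Q(u)$ is an unknown positive diagonal matrix, and each $\log Q_{kk}$ has modulus of continuity $\omega$. Suppose that $\sup_u\max_kB_{kk}(u)\le b_p$ for some $b_p\to0$. Then the correlation matrix of $\Sigma(u)$ can be estimated with squared Frobenius risk at most $R(B,u)+o(r)$, uniformly over such $B$, $Q$ and $u$.*

Finally, we show that estimators based on a single kernel matrix are limited by $\theta$ rather than $\rho$.

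**THEOREM 3.3.** *Assume (C1), (C2) and $\limsup\theta<1$. Suppose that the ranges of all $B(v)$, $v\in\mathcal U$, lie in one subspace of bounded dimension. Let $w_i\ge0$ be nonrandom weights, which may depend on $p$, $u$, $B$ and the design. Then every estimator $\tilde\Sigma$ that is a function of $S=\sum_iw_i\mathbf y_i\mathbf y_i^T$ satisfies*

$$
\int E_{B^O}\|\tilde\Sigma-I-B^O(u)\|_F^2\,dO\ \ge\ \|B(u)\|_F^2-o(1).
$$

This covers every non-negative kernel and nonrandom bandwidth, followed by any thresholding or shrinkage rule computed from $S$.

## 4. Examples

**4.1. A constant spike.** Let $B(u)=\lambda vv^T$ for a fixed unit vector $v$. Then $\rho=\theta=n\lambda^2/p$ and $M=\mu vv^T$, where

$$
\mu=\frac{(\rho-1)_+}{\rho+\lambda},\qquad R(B,u)=\lambda^2(1-\mu^2). \tag{4.1}
$$

We recover the transition of Baik, Ben Arous and Péché [3] and the Frobenius loss of the optimal shrinker in [10].

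**4.2. A rotating spike.** Fix $k\ge1$. Let $\mathcal U=[0,1]$, $u_i=i/n$ with $n>4^{k+1}$, and $B(u)=\lambda v(u)v(u)^T$. The vector

$$
v(u)=k^{-1/2}\big(\cos(2\pi4^lu),\ \sin(2\pi4^lu)\big)_{l=1}^k
$$

is padded with zeros. Let $P$ project onto the first $2k$ coordinates. Then $n^{-1}\sum_iv(u_i)v(u_i)^T=P/(2k)$. The iteration in the proof of Lemma A.1 therefore stays among multiples of $P$. It gives $M=\mu P$, and (4.1) holds with $\rho=n\lambda^2/(2kp)$.

To compute $\theta$, write $e^Tv(u)=k^{-1/2}\,\mathrm{Re}\sum_lc_l\exp(2\pi\mathrm i4^lu)$ with $\sum_l|c_l|^2=1$. A sum of three powers of 4 is never a power of 4, and a sum of two determines its terms. The average fourth power of the real part is thus $\frac38(2-\sum_l|c_l|^4)$. Maximizing over the $c_l$ gives

$$
\theta=\frac{3(2k-1)}{4k^2}\,\rho .
$$

For $k=1$, a loading rotating in a plane, the estimators in Theorem 3.3 are useless when $1<\rho<4/3$, although $\mu>0$. For $\rho=k/2$ we have $\theta<3/4$. Their worst-case risk over rotations is then at least $\lambda^2-o(1)$, whereas $\hat\Sigma^{(f)}$ has risk at most $4\lambda^2(1+\lambda)/k+o(1)$. The ratio is unbounded in $k$.

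## 5. Discussion and conclusion

Equation (1.1) contains neither a bandwidth nor a smoothness index. An observation helps at $u$ when its spike overlaps that of $\Sigma(u)$, directly or through other observations, however distant its covariate may be. Scalar kernel weights cannot use all of this information, while the matrix weights in (2.2) can.

The theory assumes a known mean and conditionally independent Gaussian errors, so it does not cover the serially dependent errors of [23]. The tuning sequences are specified only asymptotically. The net $\mathcal A$ is large, and we make no claim about finite-sample performance. We do not know whether (1.2) can always be attained in polynomial time when $r\to\infty$. Other losses and ranks proportional to $p$ are not treated.

## APPENDIX A: PROOFS

We prove uniform statements by working along an arbitrary sequence of parameters.

Call an array $B_1,\dots,B_N$ *regular* if $N=O(p)$, $0\preceq B_i\preceq\kappa I$, $\max_i\mathrm{rank}\,B_i=O(r)$, and the following holds. For each $\delta>0$ there are at most $m(\delta)$ members, called $\delta$-centres, such that every $B_i$ is within $\delta$ of a centre in spectral norm. Here $m(\delta)$ does not depend on $p$.

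The array $(B(u_i))$ is regular under (C1) and (C2). Regularity is preserved by deleting members and by appending $O(p)$ copies of one matrix obeying such bounds. For an array and independent $\mathbf y_i\sim N(0,I+B_i)$, put

$$
T_i=B_i(I+B_i)^{-1},\qquad\Lambda=I+\frac1p\sum_iB_i,\qquad
\mathcal L(Z)=Z\Lambda-\frac1p\sum_i\mathbf y_i\mathbf y_i^TZT_i,
$$

where $Z$ is $p\times p$.

We use four standard facts. The first three follow from the concentration and net arguments in [20].

**(F1)** A $p\times N$ matrix with independent centred Gaussian columns of covariance at most $\sigma^2I$ has norm at most $C\sigma(\sqrt p+\sqrt N)$, both in $L^2$ and with probability at least $1-e^{-p}$.

**(F2)** For standard Gaussian $\xi$, $P(|\xi^TF\xi-\mathrm{tr}F|>t)\le2\exp\{-c\min(t^2/\|F\|_F^2,\ t/\|F\|)\}$.

**(F3)** For a uniformly distributed $p\times d$ orthonormal frame $V$, $E\|V^TFV-p^{-1}\mathrm{tr}(F)I\|\le C\|F\|\sqrt{d/p}$.

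**(F4)** Consider the Hilbert space with orthonormal basis $e_\alpha$ indexed by words in $\{1,\dots,m\}$, where $m$ is fixed. Put $\Omega=e_\emptyset$ and $a_je_\alpha=e_{j\alpha}$. Let $s_j=p^{-1}\sum\varepsilon_i\varepsilon_i^T$ be formed from disjoint groups of $\tau_jp$ standard Gaussian vectors, with $\tau_j$ bounded. Put $\mathbf s_j=(a_j+\sqrt{\tau_j})(a_j+\sqrt{\tau_j})^*$. Then, for every monomial $f$,

$$
p^{-1}\mathrm{tr}f(s_1,\dots,s_m)-\langle\Omega,f(\mathbf s_1,\dots,\mathbf s_m)\Omega\rangle=o_P(1).
$$

Fact (F4) combines the Marchenko–Pastur law, asymptotic freeness of independent orthogonally invariant matrices [7], and the Fock representation of free Poisson variables [17].

### A.1. The matrix equation

For $B\succeq0$ and $0\preceq W\preceq I$, let

$$
K_B(W)=B(I+WB)^{-1}=B^{1/2}(I+B^{1/2}WB^{1/2})^{-1}B^{1/2}.
$$

This matrix decreases in $W$, lies between $0$ and $B$, and satisfies

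$$
K_B(W)-K_B(W')=K_B(W)(W'-W)K_B(W'),\qquad B-K_B(W)=BWK_B(W). \tag{A.1}
$$

For $0\preceq W\prec I$, define

$$
\begin{aligned}
\Psi(W)&=(I-W)^{-1}+p^{-1}\textstyle\sum_iK_{B_i}(W)-\Lambda,\\
\phi(B,W)&=\tfrac12\{\mathrm{tr}\,B(I-W)+\log\det(I+WB)-\log\det(I+B)\},\\
J(W)&=-\tfrac12\{\log\det(I-W)+\mathrm{tr}\,W\}+p^{-1}\textstyle\sum_i\phi(B_i,W),\\
\mathsf R(B,W)&=\|B\|_F^2-\mathrm{tr}(BWBW).
\end{aligned}
$$

Equation (1.1) reads $\Psi(M)=0$, and $\nabla J=\Psi/2$. For bounded $B$ of rank $O(r)$, both $\phi(B,\cdot)$ and $\mathsf R(B,\cdot)$ are $C\sqrt r$-Lipschitz in Frobenius norm. The order of the matrices plays no role in the next lemma, where $p$ enters only through the weight $1/p$.

**LEMMA A.1.** *The following hold for a regular array.*

*(i) For $E\succeq0$, the equation $\Psi(W)=E$ has a largest solution $M^E$. It dominates every $W$ with $\Psi(W)\preceq E$, and $M^E\preceq I-(\Lambda+E)^{-1}$. The matrix $M=M^0$ increases when members are appended to the array.*

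*(ii) With $G=I-M$ and $K_i=K_{B_i}(M)$, the map*

$$
\Theta(X)=p^{-1}\sum_i(G^{1/2}K_iG^{1/2})X(G^{1/2}K_iG^{1/2})
$$

*is a Frobenius contraction on symmetric matrices.*

*(iii) If $M\preceq W\prec I$, then $\mathrm{tr}(W-M)^3\le\langle W-M,\Psi(W)\rangle$ and $J(W)\ge J(M)$.*

*(iv) If $M'$ belongs to another regular array of the same length, then*

$$
\|M-M'\|_F^4\le Cr\,p^{-1}\sum_i\|B_i-B_i'\|_1 .
$$

Deleting a member is the same as setting it to zero. By (iv), deleting $\gamma p$ members changes $M$ by at most $C\gamma^{1/4}\sqrt r$ in Frobenius norm.

**Proof.** (i) The map

$$
f(W)=I-\Big\{\Lambda+E-p^{-1}\sum_iK_{B_i}(W)\Big\}^{-1}
$$

is increasing, with values between $0$ and $I-(\Lambda+E)^{-1}$. Its iterates from $I$ decrease to a fixed point $M^E$. The inequality $\Psi(W)\preceq E$ is equivalent to $W\preceq f(W)$, which gives $W\preceq f^k(I)$ for all $k$. Appending members decreases $\Psi$, so it increases $M$.

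(ii) Put

$$
\mathcal H_W(\Delta)=(I-W)^{-1}\Delta(I-W)^{-1}-p^{-1}\sum_iK_{B_i}(W)\Delta K_{B_i}(W).
$$

Applying the resolvent identity and (A.1) twice gives

$$
\Psi(W+\Delta)\succeq\Psi(W)+\mathcal H_W(\Delta)+(I-W)^{-1}\Delta^2(I-W)^{-1}. \tag{A.2}
$$

Here we used $(I-W-\Delta)^{-1}\succeq I$ and $K_{B_i}(W+\Delta)\succeq0$ in the remainders.

Take $W=M^{tI}\succ0$ with $t>0$, and $\Delta=-W$. Since $\Psi(0)=0$, we obtain $\mathcal H_W(W)\succeq0$. If $\Theta_W$ denotes $\Theta$ with $W$ in place of $M$, this says that $\Theta_W(\Gamma)\preceq\Gamma$ for $\Gamma=W(I-W)^{-1}\succ0$.

Every symmetric $X$ lies between two multiples of $\Gamma$, and $\Theta_W$ preserves order. Hence the iterates $\Theta_W^k(X)$ are bounded. Being self-adjoint, $\Theta_W$ is a contraction. As $t\downarrow0$, $M^{tI}$ decreases to a solution that dominates $M$, and thus to $M$. This proves (ii), and with it $\langle\Delta,\mathcal H_M\Delta\rangle\ge0$ for symmetric $\Delta$.

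(iii) Apply (A.2) at $M$ and pair it with $\Delta=W-M\succeq0$. This gives $\langle\Delta,\Psi(W)\rangle\ge\mathrm{tr}(\Delta F^2)$, where $F=\Delta^{1/2}G^{-1}\Delta^{1/2}\succeq\Delta$. In an eigenbasis of $\Delta$ we have $(F^2)_{kk}\ge F_{kk}^2\ge\Delta_{kk}^2$, which proves the first claim. Applying it along the segment from $M$ to $W$ shows that $J$ is nondecreasing there.

(iv) We have

$$
K_B(W)-K_{B'}(W)=(I+BW)^{-1}(B-B')(I+WB')^{-1},
$$

and both inverses have norm at most $1+\kappa$. Hence

$$
b:=\sup_W\|\Psi(W)-\Psi'(W)\|_1\le Cp^{-1}\sum_i\|B_i-B_i'\|_1\le Cr.
$$

Let $E$ be the positive part of $\Psi(M')$, so that $\mathrm{tr}\,E\le b$. By (i), $M^E$ dominates $M$ and $M'$, and $\mathrm{tr}\,M^E\le Cr$. By (iii) for the two arrays, both $\Delta=M^E-M$ and $\Delta=M^E-M'$ satisfy $\mathrm{tr}\,\Delta^3\le2b$. Finally, $\|\Delta\|_F^4\le\mathrm{tr}\,\Delta\cdot\mathrm{tr}\,\Delta^3\le Crb$. ∎

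**Proof of Proposition 3.1.** Existence is Lemma A.1(i). Apply (A.2) at $W=0$ with $\Delta=M$, and pair it with $M$. This gives

$$
\|M\|_F^2+\mathrm{tr}\,M^3\le p^{-1}\sum_i\mathrm{tr}(B_iMB_iM)\le\rho\|M\|_F^2 .
$$

Thus $\rho\le1$ forces $M=0$. The smallest eigenvalue of $\mathcal H_0$ is $1-\rho$, while $\mathcal H_M\succeq0$ and $\|\mathcal H_M-\mathcal H_0\|\le C\|M\|$. Hence $\|M\|\ge c(\rho-1)$. The first inequality in the display now gives the last claim. ∎

### A.2. The bottom of the spectrum

Let $a$ and $b$ be matrices with columns $a_i$ and $b_i$. The Cauchy–Schwarz inequality gives

$$
\Big|\sum_ia_i^TZF_iZ'^Tb_i\Big|\le\max_i\|F_i\|\,\|a\|\,\|b\|\,\|Z\|_F\|Z'\|_F .
$$

Therefore, for two arrays and two data matrices $Y,Y'$ of norm $O(\sqrt p)$,

$$
\|\mathcal L-\mathcal L'\|\le C\big(\max_i\|B_i-B_i'\|+\|Y-Y'\|/\sqrt p\big). \tag{A.3}
$$

*Binning.* Given $\delta$, replace each $B_i$ by a $\delta$-centre, both in $\mathcal L$ and in $\mathbf y_i=(I+B_i)^{1/2}\varepsilon_i$. By (F1) and (A.3), this changes $\mathcal L$ by at most $C\delta$ with probability tending to one. The constant does not depend on $\delta$.

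Write the centres as $VA_jV^T$, where $V$ is a $p\times d$ orthonormal frame and $d=O(r)$ for fixed $\delta$. Let $\tau_jp$ members be assigned to centre $j$, and form $s_j$ as in (F4). In the next two proofs, $T_j$ and $\Lambda$ are the $d\times d$ matrices formed from the $A_j$. The binned operator is the direct sum of an identity and the operator

$$
\tilde{\mathcal L}(Z)=Z\Lambda-\sum_j\Sigma_j^{1/2}s_j\Sigma_j^{1/2}ZT_j,\qquad\Sigma_j=I+VA_jV^T,
$$

acting on $p\times d$ matrices.

**LEMMA A.2.** *For every $\zeta>0$ there is $\eta>0$ such that, with probability tending to one, $\mathcal L$ has at most $\zeta pr$ eigenvalues in $(-\infty,\eta]$. The number $\eta$ depends only on $\zeta$ and on the constants and the function $m(\cdot)$ in the definition of regularity.*

**Proof.** Let $\eta\le1/6$, and bin with $C\delta\le\eta$. It suffices to count the eigenvalues of $\tilde{\mathcal L}$ that are at most $2\eta$.

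On the subspace $\{Z:V^TZ=0\}$, of codimension $d^2=o(pr)$, the quadratic form of $\tilde{\mathcal L}$ equals that of $\Lambda\otimes I-\sum_jT_j\otimes s_j$. We may therefore count eigenvalues of the latter. Let

$$
\mathbf L=\Lambda\otimes1-\sum_jT_j\otimes\mathbf s_j,
$$

and let $\Pi$ be its spectral projection for $(-\infty,3\eta]$. Define a symmetric $d\times d$ matrix $F$ by $e^TFe=\|\Pi(e\otimes\Omega)\|^2$. Compare moments by (F4), and approximate a continuous cutoff function by polynomials. This bounds the count by $p\,\mathrm{tr}\,F+o_P(pr)$.

Let $P_\Omega=1-\sum_ja_ja_j^*$ be the projection onto $\Omega$. Direct expansion gives

$$
\mathbf L=I\otimes P_\Omega+\sum_jC_j\{(I+A_j)^{-1}\otimes1\}C_j^*,\qquad C_j=I\otimes a_j-\sqrt{\tau_j}\,A_j\otimes1 .
$$

Thus $\mathbf L\succeq I\otimes P_\Omega$. It follows that $\|(I\otimes P_\Omega)\Pi\|^2\le3\eta$, that is, $F\preceq3\eta I$. Also $\Pi\preceq4(\mathbf L-1)^2$, so

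$$
e^TFe\le4\Big\|\sum_j\tau_j(A_j-T_j)e\Big\|^2+4\sum_j\tau_j\|T_je\|^2\le C\sum_j\tau_j\|A_je\|^2 .
$$

For a coarser level $\delta_0$, let $P_0$ project onto the span of the ranges of the $\delta_0$-centres. Every member satisfies $\|B_i(I-P_0)\|_F^2\le Cr\delta_0^2$. Use the first bound for $VFV^T$ on the range of $P_0$, and the second on its complement. We obtain

$$
\mathrm{tr}\,F\le Cr\{\eta\,m(\delta_0)+\delta_0^2\}.
$$

Choose $\delta_0$, and then $\eta$, to make this at most $\zeta r/2$. ∎

**LEMMA A.3.** *For a regular array there is a $p\times p$ matrix $Z$, depending on the data and the array, such that $\|Z\|\le1$, $\|Z\|_F^2\le Cr$, $\|\mathcal LZ\|_F=o_P(\sqrt r)$, and*

$$
E\|Z^TZ-M\|_F^2+\sup_PE\|P(Z-M)\|_F^2=o(r). \tag{A.4}
$$

*The supremum is over nonrandom orthogonal projections of rank at most $r$.*

**Proof.** Bin at level $\delta$. Let $\tilde M$ be the $d\times d$ solution for the binned array. Put $G=I-\tilde M$, $K_j=K_{A_j}(\tilde M)$ and $D_j=(I+A_j)^{1/2}$. By Lemma A.1(iv),

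$$
\|M-V\tilde MV^T\|_F\le C\delta^{1/4}\sqrt r.
$$

*Step 1: an almost orthogonal system.* Define $p\times d$ matrices $U_\alpha$ recursively by $U_\emptyset=V$ and

$$
s_jU_\alpha=\tau_jU_\alpha+U_{j\alpha}+1\{\alpha=j\beta\}(U_\alpha+\tau_jU_\beta). \tag{A.5}
$$

The last term is present only if $\alpha$ begins with $j$, and $\beta$ is then the rest of the word. Thus $U_\alpha=f_\alpha(s)V$ for a polynomial $f_\alpha$ with bounded coefficients.

Let $\tau_\alpha$ be the product of $\tau_j$ over the letters of $\alpha$. The vectors $\sqrt{\tau_\alpha}\,e_\alpha$ satisfy (A.5) with $\mathbf s_j$ in place of $s_j$, so $f_\alpha(\mathbf s)\Omega=\sqrt{\tau_\alpha}\,e_\alpha$. Orthogonal invariance, (F3) and (F4) give, in spectral norm,

$$
U_\alpha^TU_\beta=1\{\alpha=\beta\}\tau_\alpha I+o_P(1),\qquad PU_\alpha=o_P(1)\quad(\alpha\ne\emptyset). \tag{A.6}
$$

For the second statement, apply (F3) to a frame spanning the ranges of $P$ and $V$. In particular, $\Sigma_j^{1/2}U_\alpha=U_\alpha+o_P(1)$ for $\alpha\ne\emptyset$, while $\Sigma_j^{1/2}V=VD_j$.

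*Step 2: the null vector.* Fix a depth $k$, and set

$$
\tilde Z=\sum_{|\alpha|\le k}U_\alpha Z_\alpha,\qquad Z_\emptyset=\tilde M,\quad Z_j=D_j\tilde MK_jG,\quad Z_{j\alpha}=Z_\alpha K_jG\ \ (\alpha\ne\emptyset).
$$

By (A.1), $(I+K_jG)T_j=K_j$. Using this and (A.5), we find, up to $o_P(1)$ in spectral norm,

$$
\begin{aligned}
\Sigma_j^{1/2}s_j\Sigma_j^{1/2}\tilde ZT_j={}&\tau_jVA_j\tilde MK_j+\sum_{|\alpha|<k}\big(\tau_jU_\alpha Z_\alpha K_j+U_{j\alpha}Z_{j\alpha}G^{-1}\big)\\
&+\sum_{|\alpha|=k}(\tau_jU_\alpha+U_{j\alpha})Z_\alpha T_j .
\end{aligned}
$$

The equation for $\tilde M$ and (A.1) give

$$
\Lambda=G^{-1}+\sum_j\tau_jK_j,\qquad\sum_j\tau_jA_j\tilde MK_j=\tilde MG^{-1}. \tag{A.7}
$$

On summing over $j$, everything cancels against $\tilde Z\Lambda$ except the boundary terms:

$$
\tilde{\mathcal L}\tilde Z=\sum_j\sum_{|\alpha|=k}\big\{\tau_jU_\alpha Z_\alpha(K_j-T_j)-U_{j\alpha}Z_\alpha T_j\big\}+o_P(1).
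$$

Put $Q_l=\sum_{|\alpha|=l}\tau_\alpha Z_\alpha^TZ_\alpha$. By (A.6), $\|\tilde{\mathcal L}\tilde Z\|_F^2\le C\,\mathrm{tr}\,Q_k+o_P(r)$.

*Step 3: its Gram matrix.* Let $\Phi(X)=\sum_j\tau_jGK_jXK_jG$. Since $K_j(I+\tilde MA_j)=A_j$, (A.7) yields

$$
\sum_j\tau_jGK_j(\tilde M+\tilde MA_j\tilde M)K_jG=\tilde M-\tilde M^2=:H. \tag{A.8}
$$

Therefore $Q_0=\tilde M^2$, $Q_1=H-\Phi(H)$ and $Q_{l+1}=\Phi(Q_l)$ for $l\ge1$. It follows that

$$
\tilde Z^T\tilde Z=\tilde M-\Phi^k(H)+o_P(1),\qquad Q_k\preceq\Phi^{k-1}(H).
$$

By (A.8), $\Phi(\tilde M)\preceq\tilde M-\tilde M^2$. So $\Phi^l(\tilde M)$ decreases in $l$, and $\sum_{l<k}\Phi^l(\tilde M^2)\preceq\tilde M$. Moreover, $\Phi^l(I)=G^{1/2}\Theta^l(G^{-1})G^{1/2}$ has trace at most $Cd$, by Lemma A.1(i) and (ii). Since $H\preceq\tilde M\preceq k^{-1/2}I+k^{1/2}\tilde M^2$, we conclude that

$$
\mathrm{tr}\,\Phi^k(H)\le k^{-1}\sum_{l<k}\mathrm{tr}\,\Phi^l(\tilde M)\le Cd/\sqrt k .
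$$

*Step 4: conclusion.* Choose $k=k(\delta)$ so that $d/\sqrt{k-1}\le\delta^2r$, and put $Z=\tilde ZV^T$. With probability tending to one, each of $\|\mathcal LZ\|_F$, $\|Z^TZ-M\|_F$ and $\|P(Z-M)\|_F$ is at most $C\delta^{1/4}\sqrt r$. The probability is uniform in $P$.

Since $\tilde M\preceq(1-c)I$ and $\mathrm{tr}\,\tilde M\le Cr$, the two norm bounds on $Z$ also hold with probability tending to one. Set $Z=0$ when they fail. Letting $\delta\to0$ slowly with $p$ proves the lemma. ∎

We record the risks that follow from (A.4). Let $D(\Sigma\,\|\,\Sigma')$ be the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,\Sigma')$. Suppose $\|Z\|\le1$ and (A.4) holds. Then, uniformly over nonrandom $0\preceq B\preceq\kappa I$ of rank $O(r)$,

$$
\begin{aligned}
E\|ZBZ^T-B\|_F^2&=\mathsf R(B,M)+o(r),\\
E\,D(I+B\,\|\,I+ZBZ^T)&=\phi(B,M)+o(r).
\end{aligned} \tag{A.9}
$$

To see this, put $X=ZB^{1/2}$. Both $X^TX$ and $B^{1/2}X$ equal $B^{1/2}MB^{1/2}$ up to errors of mean square Frobenius norm $o(r)$. All these matrices are bounded and have rank $O(r)$. Substitute them into $\|X^TX\|_F^2-2\|B^{1/2}X\|_F^2+\|B\|_F^2$, and into

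$$
2D=\mathrm{tr}\,B-\mathrm{tr}\{(I+X^TX)^{-1}(X^TX+X^TBX)\}+\log\det(I+X^TX)-\log\det(I+B).
$$

### A.3. Proof of Theorem 3.1

Let $O$ be Haar distributed, and write $\mathsf I$ for mutual information. We choose small constants $\epsilon$ and $\delta$, a large integer $L$, and a small constant $\gamma$, in that order. Constants $C$ depend only on $\kappa$ and $\tau$. Constants $C'$ may also depend on $m(\delta)$ and $L$.

*Step 1: a longer experiment.* Append $\lceil\epsilon p\rceil$ copies of $B(u)$ to $B_1,\dots,B_n$, and call them the test block. Let $P_0=V_0V_0^T$ project onto the span of the ranges of the $\delta$-centres of this array, where $V_0^TV_0=I$. Its rank is $d_0\le m(\delta)r$. Now append $Lp$ copies of $P_0$.

Given $O$, observe independent $\mathbf y_i\sim N(0,\Sigma_i)$ along the whole array, where $\Sigma_i=I+OB_iO^T$. Cut the array into a bounded number $t_*$ of consecutive chunks of length at most $\gamma p$, with a cut at $n$. Let $M_t$, $J_t$ and $\mathcal L_t$ refer to the first $t$ chunks, with $M_0=0$. The operator $\mathcal L_t$ is formed from the known $B_i$ and the observed $\mathbf y_i$, so it is observable.

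*Step 2: side information.* Let $Z_t$ be given by Lemma A.3 for the vectors $O^T\mathbf y_i$ in the first $t$ chunks. Left multiplication by $O$ conjugates the operator for these vectors into $\mathcal L_t$. Hence $\|\mathcal L_t(OZ_t)\|_F=o_P(\sqrt r)$. By Lemma A.2, for each fixed $\zeta$, the matrix $OZ_t$ is within $o_P(\sqrt r)$ of the span of the lowest $\lceil\zeta pr\rceil$ eigenvectors of $\mathcal L_t$.

Take a $\zeta\sqrt r$-net of the ball of radius $C'\sqrt r$ in that span, and project its points onto the convex set $\{\|Z\|\le1\}$. Let $\zeta\to0$ slowly. We obtain a list of size $e^{o(pr)}$, determined by the first $t$ chunks, whose nearest point $\hat Z_t$ to $OZ_t$ satisfies

$$
E\|\hat Z_t-OZ_t\|_F^2=o(r).
$$

Thus $O^T\hat Z_t$ satisfies (A.4) with $M_t$. Reveal $\hat Z_t$ after chunk $t$, and put $\hat Z_0=0$. Let $\mathcal F_i$ be everything seen before $\mathbf y_i$, and let $\mathcal F$ be everything seen at the end.

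*Step 3: an upper bound on the information.* For $i$ in chunk $t$, put

$$
\hat\Sigma_i=I+\hat Z_{t-1}B_i\hat Z_{t-1}^T,\qquad\bar\Sigma_i=E[\Sigma_i\mid\mathcal F_i].
$$

Given $O$, the vector $\mathbf y_i$ is independent of $\mathcal F_i$. Conditional mutual information is at most the expected divergence from any $\mathcal F_i$-measurable distribution. Therefore

$$
\mathsf I(O;\mathbf y_i\mid\mathcal F_i)\le E\,D(\Sigma_i\|\bar\Sigma_i)=E\,D(\Sigma_i\|\hat\Sigma_i)-E\,D(\bar\Sigma_i\|\hat\Sigma_i).
$$

All these matrices have spectra in $[1,1+\kappa]$, so the last divergence is at least $c\|\bar\Sigma_i-\hat\Sigma_i\|_F^2$. By (A.9) and Lemma A.1(iv),

$$
E\,D(\Sigma_i\|\hat\Sigma_i)=\phi(B_i,M_{t-1})+o(r)\le\phi(B_i,M_t)+C'\gamma^{1/4}r+o(r).
$$

Since $M_t\succeq M_{t-1}$, Lemma A.1(iii) gives

$$
p^{-1}\sum_{i\in\text{chunk }t}\phi(B_i,M_t)=J_t(M_t)-J_{t-1}(M_t)\le J_t(M_t)-J_{t-1}(M_{t-1}).
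$$

Each $\hat Z_t$ adds at most $o(pr)$ to the information. With $J_*=J_{t_*}(M_{t_*})$, the chain rule yields

$$
\mathsf I(O;\mathcal F)+c\sum_iE\|\bar\Sigma_i-\hat\Sigma_i\|_F^2\le pJ_*+C'\gamma^{1/4}pr+o(pr). \tag{A.10}
$$

*Step 4: a lower bound on the information.* Put $G=I-M_{t_*}$ and $G_0=V_0^TGV_0$. By polar decomposition, we can multiply $OV_0$ on the right by an independent matrix to obtain a $p\times d_0$ matrix $\Xi$ with independent $N(0,1/p)$ entries. It satisfies

$$
E\|\Xi-OV_0\|_F^2\le E\|\Xi^T\Xi-I\|_F^2=d_0(d_0+1)/p=o(r).
$$

Let $\Delta=\Xi-\hat Z_{t_*}V_0$. By (A.4), $E\Delta^T\Delta$ differs from $G_0$ by $o(r)$ in trace norm. Also $G_0\succeq I/C'$. Apply data processing, the Gaussian maximum entropy bound to each row of $\Delta$, and concavity of $\log\det$. This gives

$$
\mathsf I(O;\mathcal F)\ge\mathsf I(\Xi;\hat Z_{t_*})\ge-\frac p2\log\det E\Delta^T\Delta\ge-\frac p2\log\det G_0-o(pr). \tag{A.11}
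$$

*Step 5: the bounds nearly agree.* Let $K_i=K_{B_i}(M_{t_*})$. The matrix equation gives $\mathrm{tr}\,M_{t_*}=p^{-1}\sum_i\mathrm{tr}\,G(B_i-K_i)$. Also $I+GK_i=(I+B_i)(I+M_{t_*}B_i)^{-1}$. Hence

$$
J_*+\tfrac12\log\det G=\frac1{2p}\sum_i\{\mathrm{tr}\,GK_i-\log\det(I+GK_i)\}\le\frac1{4p}\sum_i\mathrm{tr}(GB_iGB_i).
$$

We used $x-\log(1+x)\le x^2/2$, and the fact that $\mathrm{tr}(GKGK)$ increases in each non-negative definite argument.

The matrix $\frac{L-1}{L+1}P_0$ solves the equation for the last $Lp$ members alone. By Lemma A.1(i), $G\preceq I-P_0+(2/L)P_0$. Each of those members therefore contributes at most $4d_0/L^2$ to the last sum. Each other member contributes at most $r(\delta+2\kappa/L)^2$.

By the Schur complement formula, $\det G_0/\det G$ is the determinant of $G^{-1}$ compressed to the range of $I-P_0$. Since $G^{-1}\preceq\Lambda$,

$$
\log\det G_0-\log\det G\le\mathrm{tr}\{(I-P_0)(\Lambda-I)\}\le C\delta r .
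$$

Combining these estimates with (A.10) and (A.11), we obtain

$$
\sum_iE\|\bar\Sigma_i-\hat\Sigma_i\|_F^2\le pr\{C\delta+Cm(\delta)/L+C'\gamma^{1/4}+o(1)\}.
$$

*Step 6: conclusion.* Choose $\delta$, $L$ and $\gamma$ so that the right side is eventually at most $\epsilon^3pr$. Some $i$ in the test block then satisfies $E\|\bar\Sigma_i-\hat\Sigma_i\|_F^2\le\epsilon^2r$.

If $i$ lies in chunk $t$, then $M_{t-1}$ is within $C\epsilon^{1/4}\sqrt r$ of the solution $M$ for the original sample. By (A.9), $\hat\Sigma_i$ has risk at least $R(B,u)-C\epsilon^{1/4}r-o(r)$ for estimating $\Sigma_i=I+B^O(u)$. The triangle inequality gives the same bound for $\bar\Sigma_i$, with a larger $C$.

But $\bar\Sigma_i$ is the Bayes estimator given $\mathcal F_i$, which contains the original sample. No estimator based on that sample has smaller Bayes risk. Letting $\epsilon\to0$ finishes the proof. ∎

### A.4. Proofs of Theorem 3.2 and Corollary 3.1

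**Proof of Theorem 3.2.** Fix $\epsilon$. We choose $\zeta$ and then $\delta$. For every $F^*\in\mathcal C$, definition (2.3) implies

$$
\|\hat\Sigma(u)-\Sigma(u)\|_F^2\le\|F^*-B(u)\|_F^2+4\sup_{F\in\mathcal C}|\langle F,S_u-\Sigma(u)\rangle|. \tag{A.12}
$$

*The supremum.* The set $\mathcal C$ is independent of $S_u$, and its elements have rank at most $r$ and norm at most $\kappa$. Let $h$ be the largest distance from $u$ to a held-out covariate. Replacing $\Sigma(u)$ by $ES_u$ changes the supremum by at most $\kappa r\omega(h)$. By (C3), $\limsup_p\sup_uh\to0$ as $\epsilon\to0$.

We have $[XX^T]_\kappa=X_cX_c^T$, where $X_c$ is the Frobenius projection of $X$ onto $\{\|X\|\le\sqrt\kappa\}$. So $X\mapsto[XX^T]_\kappa$ is $2\sqrt\kappa$-Lipschitz. Since $\log|\mathcal A|=O(r^2)=o(pr)$, the set $\mathcal C$ has an $\epsilon^2\sqrt r$-net of size at most $e^H$, where

$$
H=Cq\log(C/\epsilon)+o(pr).
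$$

Apply (F2) and a union bound on the net. For the remainder, use $|\langle F,F'\rangle|\le\|F\|_1\|F'\|$ and $E\|S_u-ES_u\|\le C/\epsilon$, which follows from (F1). This gives

$$
E\sup_{F\in\mathcal C}|\langle F,S_u-ES_u\rangle|\le C\big(\sqrt{rH/n_0}+H/n_0+\epsilon r\big).
$$

For small enough $\zeta=\zeta(\epsilon)$, this is eventually at most $C\epsilon r$. For the fast version, $q$ is replaced by $qr^2$, so the same conclusion holds when $r$ is bounded.

*A good element of $\mathcal C$.* Apply Lemmas A.2 and A.3 to the observations in $\mathcal I$, obtaining $\eta$ and $Z$. By (C2), there are $A\in\mathcal A$ and a $p\times d$ orthonormal frame $V$ with

$$
\sup_v\|B(v)-VA(v)V^T\|\le\delta':=\omega(\delta)+\delta .
$$

The operator formed from $VAV^T$ is the direct sum of $\mathcal L_A$ and an identity. By (A.3), it is within $C\delta'$ of $\mathcal L$ with probability tending to one. Choose $\delta$ so that $\delta'$ is at most a small multiple of $\epsilon\eta$. Then, with probability tending to one, $\mathcal L_A$ has at most $q$ eigenvalues below $\eta/2$, and $\|\mathcal L_A(ZV)\|_F\le\epsilon\eta\sqrt r/2$.

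On this event, $ZV$ is within $\epsilon\sqrt r$ of $\mathcal N_A$. So some $X\in\mathcal X_A$ is within $\epsilon\sqrt{\kappa r}$ of $ZVA(u)^{1/2}$, a matrix of rank at most $r$ and norm at most $\sqrt\kappa$. Hence $F^*=[XX^T]_\kappa$ belongs to $\mathcal C$, and

$$
\|F^*-ZB(u)Z^T\|_F\le C\epsilon\sqrt r.
$$

Off the event, take $F^*=0$. By (A.9), and Lemma A.1(iv) for the held-out observations,

$$
E\|F^*-B(u)\|_F^2\le R(B,u)+C\epsilon^{1/4}r+o(r).
$$

The choices of $\zeta$ and $\delta$ did not depend on $B$ or $u$. Substituting into (A.12) and letting $\epsilon\to0$ slowly proves the risk bounds. For bounded $r$, let $\epsilon\to0$ so slowly that $d$ and $|\mathcal A|$ are at most $\log p$. The fast version then needs $O(\log p)$ eigendecompositions of order at most $p\log p$. The last claim of the theorem follows on combining the upper bound with Theorem 3.1, since $R(B^O,u)=R(B,u)$. ∎

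**Proof of Corollary 3.1.** The preceding proof is unaffected if $\mathbf y_i$ is replaced by $D_i\mathbf y_i$, for nonrandom $D_i$ with $\max_i\|D_i-I\|=o(1)$. Indeed, the operators change by $o_P(1)$, by (F1) and (A.3), and $ES_u$ changes by $o(1)$ in spectral norm.

Partition $\mathcal U$ into cells whose diameters tend to zero slowly. By (C3), we can reserve for each cell $\lceil\sqrt n\rceil$ observations within distance $o(1)$ of it, and $o(n)$ observations in total. Estimate $Q_{kk}$ on each cell by the mean square of coordinate $k$ over its reserved observations. By (F2) and a union bound, all relative errors are simultaneously $o_P(1)$.

Standardize the other observations by these estimates and condition on the reserved ones. The first paragraph then applies. Deleting $o(n)$ observations changes $R$ by $o(r)$, and the loss is always $O(r)$. So $I+B(u)$ is estimated with risk at most $R(B,u)+o(r)$. The correlation matrix differs from $I+B(u)$ by at most $C\{\sum_kB_{kk}(u)^2+b_p^2r\}=o(r)$ in squared Frobenius norm. ∎

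### A.5. Proof of Theorem 3.3

Write $B_i=VA_iV^T$, where the $p\times d$ orthonormal frame $V$ spans the common subspace and $d$ is bounded. Discard observations with zero weight. Let $P_\lambda$ be the eigenprojections of $S$, and put $\nu=\sum_\lambda\mathrm{tr}(V^TP_\lambda V)\delta_\lambda$. This measure has mass $d$.

Under the Haar prior, $E[B^O(u)\mid S]$ commutes with all orthogonal matrices that commute with $S$. It is therefore scalar on each eigenspace. By Jensen's inequality and invariance, the Bayes risk based on $S$ is at least

$$
\|B(u)\|_F^2-E_B\sum_\lambda\frac{\{\mathrm{tr}\,P_\lambda B(u)\}^2}{\mathrm{rank}\,P_\lambda}\ \ge\ \|B(u)\|_F^2-\kappa^2d\,E_B\max_\lambda\frac{\nu(\{\lambda\})}{\mathrm{rank}\,P_\lambda}.
$$

We show that the last expectation tends to zero.

Split $\mathbf y_i$ into independent parts $x_i\sim N(0,I+A_i)$ and $g_i\sim N(0,I_{p-d})$. Let $X$ and $\Gamma$ have these vectors as rows, and let $D=\mathrm{diag}(w_i)$. Put

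$$
\mathcal G(z)=z(z-S)^{-1},\qquad\mathcal G_0(z)=z(z-\Gamma^TD\Gamma)^{-1},\qquad s(z)=p^{-1}E\,\mathrm{tr}\,\mathcal G_0(z).
$$

*Step 1: small eigenvalues.* Let $t>0$, and let $e$ be a column of $V$. The Schur complement formula gives $e^T\mathcal G(-t)e=(1+\xi^TF\xi)^{-1}$, where $\xi_i=e^T\mathbf y_i$ and $F\succeq0$ depends only on the other coordinates. Given those coordinates, the $\xi_i$ are independent Gaussian variables with variances at least one.

By Anderson's inequality, the expectation increases if $\xi$ is replaced by an independent standard Gaussian vector. After this replacement, the coordinate $e$ is exchangeable with the $p-d$ noise coordinates. Writing $\mathcal G'$ for the modified matrix and using interlacing, we get

$$
E\,\mathrm{tr}\,V^T\mathcal G(-t)V\le\frac{d}{p-d}\max_eE\,\mathrm{tr}\,\mathcal G'(-t)\le\frac{d\{p\,s(-t)+d\}}{p-d}. \tag{A.13}
$$

The kernels of $S$ and of its modification have the same nonrandom dimension. Letting $t\downarrow0$ gives $E\nu(\{0\})\le d\dim(\ker S)/(p-d)$, which settles $\lambda=0$.

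Fix small $\delta,\eta>0$. Let $t_0=\sup\{t>0:s(-t)\le\delta\}$, with $t_0=0$ if the set is empty. By (A.13), $E\nu((0,t_0])\le2d\delta+o(1)$.

*Step 2: a resolvent estimate.* Let $z=t\exp(\mathrm i\eta)$ with $t\ge t_0$ and $t>0$, and write $s=s(z)$. For $\lambda\ge0$, the number $z/(z-\lambda)$ has argument in $[\eta-\pi,0]$ and modulus between $t/(t+\lambda)$ and $1/\sin\eta$. Hence $|s|\ge\delta\sin(\eta/2)$, and $-s$ has argument in $[\eta,\pi]$. It follows that

$$
b_i:=(z/w_i-ps)^{-1}=O(1/p).
$$

Write $O_\prec(a)$ for a quantity bounded by $p^ba$ with probability at least $1-p^{-K}$, for all fixed $b,K>0$ and large $p$. All estimates below are uniform in $t$ and the weights.

With $H=(zD^{-1}-\Gamma\Gamma^T)^{-1}$, the Schur and Woodbury formulas give

$$
V^T\mathcal G(z)V=(I-X^THX)^{-1},\qquad\mathcal G_0=I+\Gamma^TH\Gamma .
$$

Let superscripts indicate deleted observations. By interlacing, deleting one observation changes $\mathrm{tr}\,\mathcal G_0$ by $O(1)$. The bounded differences inequality then gives $\mathrm{tr}\,\mathcal G_0=ps+O_\prec(\sqrt p)$.

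The $\{i,j\}$ block of $H$ is the inverse of the matrix with entries $1\{a=b\}z/w_a-g_a^T\mathcal G_0^{(ij)}g_b$, for $a,b\in\{i,j\}$. By (F2), $H_{ij}=1\{i=j\}b_i+O_\prec(p^{-3/2})$. Thus $\|H\|_F=O_\prec(p^{-1/2})$. Since $X$ is independent of $H$, (F2) gives

$$
X^THX=\sum_ib_i(I+A_i)+O_\prec(p^{-1/2}).
$$

Next, the identity $\mathrm{tr}\,\mathcal G_0=p-d+\sum_iH_{ii}\,g_i^T\mathcal G_0^{(i)}g_i$ yields

$$
1=s^{-1}+\sum_ib_i+o(1). \tag{A.14}
$$

Put $\chi=z/s$, so that $\mathrm{Im}\,\chi>0$ and $sb_i=w_i/(\chi-pw_i)$. Multiplying (A.14) by $z$ and taking imaginary parts gives

$$
t\{\sin\eta+o(1)\}=\mathrm{Im}\,\chi\cdot\Big(1-p\sum_i|sb_i|^2\Big).
$$

Therefore $p\sum_i|sb_i|^2<1$ for large $p$. By (A.14), $|s|\le1+\sqrt\tau+o(1)$.

For a complex unit vector $e$, the Cauchy–Schwarz inequality now gives $|e^*(\sum_isb_iA_i)e|\le\sqrt\theta$. Here we split $e$ into its real and imaginary parts to apply the definition of $\theta$. Consequently, with probability at least $1-p^{-K}$,

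$$
\|V^T\mathcal G(z)V\|=|s|\,\Big\|\Big(I-\sum_isb_iA_i+o(1)\Big)^{-1}\Big\|\le\frac{1+\sqrt\tau}{1-\sqrt\theta}+o(1).
$$

For $\lambda\in[t,(1+\eta)t]$ we have $-\mathrm{Im}(z-\lambda)^{-1}\ge1/(8\eta t)$. Hence, with the same probability,

$$
\nu([t,(1+\eta)t])\le C\eta, \tag{A.15}
$$

where $C$ does not depend on $\eta$ or $\delta$.

*Step 3: a union bound.* Order the positive weights decreasingly, and let $l$ be the minimum of their number and $p$. The $k$th largest eigenvalue of $S$, for $k\le l$, lies between $w_k\sigma^2$ and $w_k\|Y\|^2$. Here $Y$ is the data matrix and $\sigma$ is the least singular value of $(\mathbf y_1,\dots,\mathbf y_l)$.

Each of these columns is within $p^{-2}$ of the span of the others with probability at most $p^{-2}$. Also $\sigma^{-2}$ is at most the sum of the inverse squares of these distances. So, with probability tending to one, all nonzero eigenvalues lie in $\bigcup_k[p^{-5}w_k,\,p^2w_k]$.

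The part of this set above $t_0$ is covered by $O(p\log p)$ nonrandom intervals of the form in (A.15). Together with Step 1, this gives

$$
\limsup_pE_B\max_{\lambda>0}\nu(\{\lambda\})\le C\eta+2d\delta .
$$

Letting $\eta,\delta\to0$ finishes the proof. ∎

## REFERENCES

[1] Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

[2] Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. and Zdeborová, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, **31**.

[3] Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, **33**, 1643–1697.

[4] Barbier, J., Ko, J. and Rahman, A. (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.

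[5] Barbier, J. and Reeves, G. (2020). Information-theoretic limits of a multiview low-rank symmetric spiked matrix model. arXiv:2005.08017.

[6] Chen, Z. and Leng, C. (2016). Dynamic covariance models. *J. Amer. Statist. Assoc.*, **111**, 1196–1207.

[7] Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, **264**, 773–795.

[8] Defilippis, L., Dandi, Y., Mergny, P., Krzakala, F. and Loureiro, B. (2025). Optimal spectral transitions in high-dimensional multi-index models. arXiv:2502.02545.

[9] Deshpande, Y. and Montanari, A. (2014). Information-theoretically optimal sparse PCA. *Proc. IEEE Int. Symp. Inform. Theory*.

[10] Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.*, **46**, 1742–1778.

[11] Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

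[12] Franks, A. and Hoff, P. (2019). Shared subspace models for multi-group covariance estimation. *J. Mach. Learn. Res.*, **20**.

[13] Kovačević, F., Zhang, Y. and Mondelli, M. (2025). Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583.

[14] Krzakala, F., Mergny, P. and Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

[15] Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.*, **44**, 928–953.

[16] Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, **121**, 453–486.

[17] Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

[18] Pourkamali, F., Barbier, J. and Macris, N. (2023). Matrix inference in growing rank regimes. arXiv:2306.01412.

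[19] Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

[20] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[21] Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

[22] Yin, J., Geng, Z., Li, R. and Wang, H. (2010). Nonparametric covariance model. *Statistica Sinica*, **20**, 469–479.

[23] Zhang, J. and Li, J. Factorized estimation of high-dimensional nonparametric covariance models. Preprint, University of Kent.
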